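# A Sharp Computational Threshold for Least Squares in Structured Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structured matrix completion one observes some rows and some columns of a matrix and imputes the remaining block. Cai, Cai and Zhang bounded the error of a spectral estimator by the distance from the matrix to rank $r$, under a gap condition on the singular values. We ask how large a gap is needed to compute the completion that minimizes this distance in Frobenius norm. The answer is an explicit function $\rho$ of the $r$th and $(r+1)$th singular values of the observed rows and of the observed columns. If $\rho<1$, the least squares fit is unique and is found to relative accuracy $\varepsilon$ with $O(r+\log(1/\varepsilon))$ eigendecompositions. No randomness, incoherence or bound on the condition number is assumed. If $\rho>1$, the problem is NP-hard to approximate within some constant factor. In the balanced case the transition occurs at the singular value ratio $\sqrt3$. The class studied by Cai, Cai and Zhang lies on the tractable side, and least squares attains the minimax rate over it in every Schatten norm.

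## 1 Introduction

When studies that measure different sets of variables are merged, the missing entries form a block. Cai, Cai and Zhang (2016), abbreviated CCZ below, called the resulting problem *structured matrix completion* (SMC). A matrix
$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\in\mathbb R^{p_1\times p_2},\qquad A_{11}\in\mathbb R^{m_1\times m_2},$$
is seen only through its first $m_1$ rows $A_{1\bullet}$ and its first $m_2$ columns $A_{\bullet1}$. For a given rank $r$, their estimator is
$$\hat A_{22}(M,N)=A_{21}N\,(M^\top A_{11}N)^{-1}M^\top A_{12},\tag{1}$$
where $M$ holds the leading $r$ left singular vectors of $A_{1\bullet}$ and $N$ holds the leading $r$ right singular vectors of $A_{\bullet1}$.

Let $A_{-\max(r)}$ be the difference between $A$ and its best rank-$r$ approximation. Let $u$ and $v$ be the smallest singular values of $U_{11}$ and $V_{11}$, the restrictions of the leading $r$ left and right singular vectors of $A$ to the observed rows and columns. CCZ proved that (1) has error of order $\|A_{-\max(r)}\|_q/(uv)$ in each Schatten-$q$ norm, and that this order is optimal, under the gap condition
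$$\sigma_{r+1}(A)\le\tfrac12\,\sigma_r(A)\,uv.\tag{2}$$
Later work treats missing blocks under random noise (Bai and Ng, 2021; Yan and Wainwright, 2024), with many data sources (Zheng, De and Kunisky, 2026), and by nuclear norm minimization (Capponi and Stojnic, 2023).

### 1.1 Least Squares with a Missing Block

The theory of CCZ measures the error against the tail $A_{-\max(r)}$. This suggests imputing the block that makes the tail smallest. Write $A(X)$ for the matrix with $X$ in place of $A_{22}$, and set
$$\tau_r=\inf_X\|A(X)_{-\max(r)}\|_F.\tag{3}$$
Equivalently, $\tau_r^2$ is the infimum of the sum of squared residuals on the observed entries over all fits of rank at most $r$. Under independent Gaussian noise of constant variance, this is maximum likelihood. Our question is: *how large must the gap be for (3) to be solvable efficiently?*

Low-rank approximation with an arbitrary pattern of missing entries is NP-hard, already at rank one (Gillis and Glineur, 2011). For patterns with few distinct columns, which include SMC, Razenshteyn, Song and Woodruff (2016) obtain relative error $\varepsilon$ in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(p_1,p_2)$. Musco, Musco and Woodruff (2021) obtain polynomial time by allowing a larger output rank and an additive error. Larsson and Olsson (2016) give convex relaxations for overlapping observed blocks, whose tightness can be checked after they are solved. The closest formulation is the linked matrix factorization of O'Connell and Lock (2019), who minimize the same sum of squares by alternating regressions. None of these works determines how the complexity depends on the spectrum of the data.

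### 1.2 The Threshold

We show that the answer is governed by
$$\rho=\frac{\sigma_{r+1}^2(A_{\bullet1})}{\sigma_r^2(A_{1\bullet})-\sigma_{r+1}^2(A_{1\bullet})}+\frac{\sigma_{r+1}^2(A_{1\bullet})}{\sigma_r^2(A_{\bullet1})-\sigma_{r+1}^2(A_{\bullet1})}.\tag{4}$$
Each term compares the tail on one side with the gap on the other. All four numbers come from the two singular value decompositions that (1) already requires.

If $\rho<1$, a continuation method started at the CCZ estimator converges geometrically to the global optimum. For every choice of four positive values with $\rho>1$, there is no polynomial-time approximation scheme unless P = NP. When the rows and the columns share the same pair of singular values, the boundary is $\sigma_r=\sqrt3\,\sigma_{r+1}$. Condition (2) implies $\rho\le2/3$, so an assumption made for statistical reasons also makes least squares tractable.

The main work is on the tractable side, because spurious local minima can exist however small $\rho$ is. We use an exchange argument and the inertia of Schur complements to isolate a family of critical points that contains every global minimizer. All members of this family are nondegenerate minima, and a homotopy shows that there is only one.

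Several ingredients are borrowed. The alternating eigenvector updates are those used for Tucker decomposition (Kroonenberg and de Leeuw, 1980), and continuation is classical (Allgower and Georg, 1990). The reduction passes through quadratic optimization over orthogonal matrices, whose general form is known to be hard (Briët, Regev and Saket, 2017). It uses group representations as quantum expanders, as in Harrow (2008). The coincidence of a uniqueness threshold with a computational one parallels the hard-core model (Weitz, 2006; Sly, 2010).

### 1.3 Organization of the Paper

Section 2 reformulates (3) and presents the algorithm. Section 3 states the upper and lower bounds and their statistical consequences. Section 4 works out two small examples, and Section 5 discusses the scope of the results. All proofs are in the Supplement.

## 2 Least Squares Completion: Methodology

Throughout, $1\le r<\min(m_1,m_2)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the spectral, Frobenius and Schatten-$q$ norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The positive semidefinite order is $\preceq$, and $\lambda_j$ denotes the $j$th largest eigenvalue. Put
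$$K=A_{11},\qquad S_1=A_{1\bullet}A_{1\bullet}^\top,\qquad S_2=A_{\bullet1}^\top A_{\bullet1}.$$
A *pair* $(R,T)$ consists of projections $R=I-MM^\top$ and $T=I-NN^\top$, where $M\in\mathbb R^{m_1\times r}$ and $N\in\mathbb R^{m_2\times r}$ have orthonormal columns.

### 2.1 Reduction to Two Subspaces

Define
$$f(R,T)=\langle S_1,R\rangle+\langle S_2,T\rangle-\|RKT\|_F^2.\tag{5}$$
The first two terms are the residuals of the observed rows and of the observed columns. The third removes the part that they count twice.

**Proposition 1.** *We have $\tau_r^2=\min f$. If $M^\top A_{11}N$ is invertible, then $X=\hat A_{22}(M,N)$ satisfies $\|A(X)_{-\max(r)}\|_F^2\le f(R,T)$. If in addition $(R,T)$ is the only minimizer of $f$, then $X$ is the only minimizer in (3).*

If $M^\top A_{11}N$ is singular, the bound $f(R,T)$ is approached by replacing this matrix in (1) with nearby invertible ones.

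**Remark 1.** The least squares completion thus has the same form as the CCZ estimator, with different subspaces. The CCZ subspaces minimize (5) without its last term. Since $f$ is at least as large as each of its first two terms,
$$\min_R\langle S_1,R\rangle+\min_T\langle S_2,T\rangle\le2\tau_r^2.\tag{6}$$
Hence the CCZ subspaces always minimize $f$ up to a factor of two.

### 2.2 A Continuation Algorithm

Let
$$G_1(T)=S_1-KTK^\top,\qquad G_2(R)=S_2-K^\top RK.$$
For fixed $T$, the function $f$ is minimized by taking $M$ to be $r$ leading eigenvectors of $G_1(T)$. The same holds for $N$ and $G_2(R)$ when $R$ is fixed. We call $(R,T)$ a *fixed pair* if each projection is optimal given the other. The algorithm alternates these two updates while the last term of (5) is switched on gradually.

> **Algorithm 1** (least squares SMC)
>
> 1. Input: $A_{11},A_{12},A_{21}$, the rank $r$, and integers $J\ge1$, $k\ge0$.
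> 2. Initialize $M$ and $N$ as the leading $r$ eigenvectors of $S_1$ and $S_2$.
> 3. For $j=1,\dots,J+k$, set $\theta_j=\min(1,j/J)$ and update in turn:
>    - $M\leftarrow$ the leading $r$ eigenvectors of $S_1-\theta_jK(I-NN^\top)K^\top$;
>    - $N\leftarrow$ the leading $r$ eigenvectors of $S_2-\theta_jK^\top(I-MM^\top)K$.
> 4. Output $M$, $N$ and the completion (1).

## 3 Theoretical Analysis

For numbers $\alpha_i>\beta_i>0$, $i=1,2$, let $\mathcal G_r(\alpha,\beta)$ be the class of data $(A_{11},A_{12},A_{21})$, of any dimensions, such that
$$\sigma_r^2(A_{1\bullet})\ge\alpha_1,\quad\sigma_{r+1}^2(A_{1\bullet})\le\beta_1,\qquad\sigma_r^2(A_{\bullet1})\ge\alpha_2,\quad\sigma_{r+1}^2(A_{\bullet1})\le\beta_2.$$
In line with (4), put
$$\rho(\alpha,\beta)=\frac{\beta_2}{\alpha_1-\beta_1}+\frac{\beta_1}{\alpha_2-\beta_2}.$$
The first result gives uniqueness and a test for global optimality.

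**Theorem 1.** *Suppose that $\rho(\alpha,\beta)<1$ and the data lie in $\mathcal G_r(\alpha,\beta)$. Then $f$ has exactly one minimizer. A fixed pair $(R,T)$ is this minimizer if and only if*
$$\lambda_r(G_1(T))\ge\alpha_1-\beta_2\quad\text{and}\quad\lambda_r(G_2(R))\ge\alpha_2-\beta_1.\tag{7}$$

The second result shows that Algorithm 1 finds the minimizer.

**Theorem 2.** *Suppose that $\rho(\alpha,\beta)<1$. There are constants $C>0$ and $\kappa\in(0,1)$, depending only on the ratios between $\alpha_1,\alpha_2,\beta_1,\beta_2$, with the following property. For all $r$, all data in $\mathcal G_r(\alpha,\beta)$ and all $J\ge Cr$, the output of Algorithm 1 satisfies*
$$f(R,T)\le\{1+(1-\kappa)^k\}\,\tau_r^2.$$

**Remark 2.** The number of iterations does not depend on the dimensions or on the largest singular value. The algorithm is also polynomial in the bit model. The proof shows that every eigenvalue problem it meets has a gap bounded below by a constant. By the $\sin\Theta$ theorem (Davis and Kahan, 1970), each update amplifies rounding errors by a factor $O(1+\|K\|^2)$. For rational data, $\tau_r^2$ either vanishes or is at least $\max_i\lambda_{r+1}(S_i)\ge2^{-\mathrm{poly}}$. Polynomially many bits therefore suffice.

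The condition $\rho<1$ cannot be relaxed in any direction.

**Theorem 3 (Lower Bound).** *Fix $\alpha_i>\beta_i>0$ with $\rho(\alpha,\beta)>1$. There is $\varepsilon_0>0$ such that, given $r$ and rational data in $\mathcal G_r(\alpha,\beta)$, it is NP-hard to approximate $\tau_r$ within a factor $1+\varepsilon_0$. This holds even if $m_1=m_2=2r$, $p_1=p_2=4r$, and the observed blocks have spectral norm bounded by a constant.*

We now apply Theorems 1 and 2 in two statistical settings. The first is that of CCZ.

**Corollary 1 (Approximately Low-rank Matrices).** *Suppose that (2) holds and $\sigma_r(A)uv>0$. Then (3) has a unique minimizer $\hat A^{LS}_{22}$, and Theorem 2 applies with absolute constants. For all $1\le q\le\infty$,*
$$\|\hat A^{LS}_{22}-A_{22}\|_q\le\frac{10}{uv}\,\|A_{-\max(r)}\|_q.$$

This matches the minimax lower bound in Theorem 3 of CCZ up to a constant factor.

**Corollary 2 (Gaussian Noise).** *Let $A=L+E$, where $L$ has rank $r$ and $E$ has independent standard normal entries. For $x>0$, put $s=x+\max(\sqrt{m_1}+\sqrt{p_2},\ \sqrt{p_1}+\sqrt{m_2})$. Suppose that $\sigma_r(L_{1\bullet})\ge3s$ and $\sigma_r(L_{\bullet1})\ge3s$. Then, with probability at least $1-2\exp(-x^2/2)$, Theorems 1 and 2 apply with absolute constants. On this event Algorithm 1 maximizes the likelihood globally, at a geometric rate.*

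The signal strength required in Corollary 2 involves neither the rank nor the condition number of $L$.

## 4 Two Examples

Both examples have $r=1$ and one missing entry in a $3\times3$ matrix. In both, $S_1=S_2=\mathrm{diag}(\lambda,1)$ with $\lambda>1$, so that $\rho=2/(\lambda-1)$. Let $R$ and $T$ project onto $(\sin\phi,\cos\phi)$ and $(\sin\psi,\cos\psi)$.

First take $A_{11}=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $A_{12}=A_{21}^\top=(\sqrt{\lambda-1},0)^\top$. Then
$$f=\lambda+\cos^2(\phi+\psi)-(\lambda-1)\cos(\phi+\psi)\cos(\phi-\psi).$$
For $\lambda>3$ the only minimizing pair has $\phi=\psi=0$. Here $M^\top A_{11}N=0$, so $\rho<1$ alone does not guarantee the invertibility in Proposition 1. For $\lambda<3$ the minimizer splits into two, at $\phi=\psi=\pm\frac12\arccos\{(\lambda-1)/2\}$, and these impute values of opposite signs. In $r$ copies of this example the choice of a sign becomes the choice of an $r\times r$ orthogonal matrix. The proof of Theorem 3 encodes a maximum cut in that choice.

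Next take $A_{11}=\mathrm{diag}(\sqrt\lambda,0)$ and $A_{12}=A_{21}^\top=(0,1)^\top$. Then
$$f=\lambda+\cos^2\phi+\cos^2\psi-\lambda\cos^2\phi\cos^2\psi.$$
For every $\lambda>3$ the minimum is $2$, while $\phi=\psi=\pi/2$ is a strict local minimum with value $\lambda$. No gap, however large, removes all spurious local minima.

## 5 Discussions

Theorems 2 and 3 settle the complexity of least squares on every class $\mathcal G_r(\alpha,\beta)$ except those on the surface $\rho=1$, which we leave open. Theorem 3 is a worst-case statement in which $r$ grows. It does not rule out efficient algorithms for random data with $\rho>1$.

The proof of Corollary 1 shows that $\rho<1$ persists if the constant $1/2$ in (2) is replaced by any number below $1/\sqrt3$. We do not claim that this constant is optimal in (2), which also constrains the unobserved block. Nor have we shown that the continuation phase of Algorithm 1 is necessary. The corresponding thresholds for Schatten-$q$ tails with $q\ne2$ are a natural next question.

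---

# Supplement

## S1 Technical Tools

An *instance* is a triple $(K,S_1,S_2)$ with $KK^\top\preceq S_1$ and $K^\top K\preceq S_2$. The definitions of $f$, $G_1$, $G_2$ and fixed pairs apply to any instance. For projections, $\|RKT\|_F^2=\mathrm{tr}(RKTK^\top)$. Hence projections of any ranks satisfy
$$f(R',T')-f(R,T)=\langle G_1(T),R'-R\rangle+\langle G_2(R),T'-T\rangle-\mathrm{tr}\{(R'-R)K(T'-T)K^\top\}.\tag{S1}$$
The critical points of $f$ are the pairs for which $R$ commutes with $G_1(T)$ and $T$ commutes with $G_2(R)$.

At a fixed pair, choose orthonormal bases in which $R=\mathrm{diag}(0_r,I)$ and $T=\mathrm{diag}(0_r,I)$. Write
$$K=\begin{bmatrix}a&b\\c&e\end{bmatrix},\qquad G_1(T)=\mathrm{diag}(\Gamma_1,\Lambda_1),\qquad G_2(R)=\mathrm{diag}(\Gamma_2,\Lambda_2).$$
Here $\Gamma_i$ carries the $r$ largest eigenvalues of $G_i$, and $0\preceq\Lambda_i\preceq\lambda_{r+1}(S_i)I$. The definitions give
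$$S_1=G_1+\begin{bmatrix}b\\e\end{bmatrix}\begin{bmatrix}b\\e\end{bmatrix}^\top,\quad S_2=G_2+[c\ \ e]^\top[c\ \ e],\quad G_1\succeq\begin{bmatrix}a\\c\end{bmatrix}\begin{bmatrix}a\\c\end{bmatrix}^\top,\quad G_2\succeq[a\ \ b]^\top[a\ \ b].\tag{S2}$$
In particular $cc^\top\preceq\Lambda_1$ and $b^\top b\preceq\Lambda_2$. Every statement below has a mirror image, obtained by transposing $K$ and exchanging the indices 1 and 2.

Fix *critical numbers* $\ell_i>t_i>0$, meaning that
$$\frac{t_2}{d_1}+\frac{t_1}{d_2}=1,\qquad\text{where } d_i=\ell_i-t_i.\tag{S3}$$
Put $\omega_i=\ell_i-t_1-t_2$ and $g_i=t_i+\omega_i$. Then
$$\omega_i>0,\qquad\omega_1\omega_2=t_1t_2,\qquad d_1=t_2+\omega_1,\qquad d_2=t_1+\omega_2.$$
An instance has *margin* $\delta>0$ if $\lambda_r(S_i)\ge\ell_i+\delta$ and $\lambda_{r+1}(S_i)\le t_i-\delta$ for $i=1,2$. A fixed pair is *regular* if $\Gamma_1\succeq g_1I$ and $\Gamma_2\succeq g_2I$.

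The first lemma converts the gaps of $S_1$ and $S_2$ into bounds on the blocks.

**Lemma 1.** *The following hold at any fixed pair.*

1. *If $\lambda_{r+1}(S_2)\le t$ and $\Gamma_2\succeq(t+\gamma)I$ with $\gamma>0$, then $e^\top e\preceq(1+\|\Lambda_1\|/\gamma)(tI-\Lambda_2)$.*
2. *If $\lambda_r(S_1)\ge\ell$ and $\Lambda_1+ee^\top\prec\ell I$, then $\Phi=I-e^\top(\ell I-\Lambda_1)^{-1}e$ is positive definite and $\Gamma_1+b\Phi^{-1}b^\top\succeq\ell I$.*

Lemmas 2–5 concern an instance with margin $\delta$.

**Lemma 2.** *At a regular pair,*
$$\Lambda_2/t_2+e^\top e/d_1\prec I,\qquad\Lambda_1/t_1+ee^\top/d_2\prec I,\tag{S4}$$
$$\Gamma_1\succeq(g_1+\delta)I+t_2\,a\Gamma_2^{-1}a^\top,\qquad\Gamma_2\succeq(g_2+\delta)I+t_1\,a^\top\Gamma_1^{-1}a.\tag{S5}$$
*Moreover $\|TS_2T\|\le d_1$, $\|RS_1R\|\le d_2$, and the Hessian of $f$ is positive definite.*

**Lemma 3.** *Every global minimizer of $f$ is a regular pair.*

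**Lemma 4.** *There is exactly one regular pair $(R^*,T^*)$, and every pair satisfies*
$$\mathcal E(R,T):=f(R,T)-f(R^*,T^*)\ge\tfrac\delta4\left(\|R-R^*\|_F^2+\|T-T^*\|_F^2\right).\tag{S6}$$

**Lemma 5.** *There is $\kappa\in(0,1)$, depending only on $\ell_i,t_i,\delta$, with the following property. Suppose that $\mathcal E(R^-,T^-)\le\kappa$, that $R$ minimizes $f(\cdot,T^-)$, and that $T$ minimizes $f(R,\cdot)$. Then $\mathcal E(R,T)\le(1-\kappa)\,\mathcal E(R^-,T^-)$.*

The last lemma is the source of hardness.

**Lemma 6.** *There is an absolute constant $\kappa_0>0$ for which the following task is NP-hard. The input consists of rational $r\times r$ matrices $D$ and $H$, where $D$ is diagonal, $\mathrm{tr}\,D=0$, $\|D\|\le5/2$ and $\|H\|\le1$. The task is to estimate, within $\kappa_0r$, the minimum over orthogonal $O$ of*
$$\Psi(O)=\tfrac12\|D-ODO^\top\|_F^2-\langle H,O\rangle.$$

### Proof of the Technical Lemmas

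**Proof of Lemma 1.** We use the additivity of inertia under Schur complements and the Woodbury identity.

1. By (S2), $S_2-tI\succeq\mathrm{diag}(\gamma I,\Lambda_2-tI)+[c\ \ e]^\top[c\ \ e]$. The right side therefore has at most $r$ positive eigenvalues. Its leading $r\times r$ block is positive definite, so the Schur complement satisfies
$$\Lambda_2-tI+e^\top(I+cc^\top/\gamma)^{-1}e\preceq0.$$
The claim follows from $cc^\top\preceq\Lambda_1$.

2. The condition $\ell I-\Lambda_1-ee^\top\succ0$ gives $\Phi\succ0$. The matrix $S_1-\ell I$ has at most $m_1-r$ negative eigenvalues, and its trailing block of that size is negative definite. Its Schur complement, which equals $\Gamma_1-\ell I+b\Phi^{-1}b^\top$, is therefore positive semidefinite. $\square$

**Proof of Lemma 2.**

*Step 1: the block inequalities.* Apply Lemma 1(1) with $t=t_2$ and $\gamma=\omega_2$. We have $\|\Lambda_1\|<t_1$, $t_2I-\Lambda_2\succ0$ and $1+t_1/\omega_2=d_1/t_2$. This proves the first part of (S4). Since $t_2<d_1$, it also gives $\|TS_2T\|=\|\Lambda_2+e^\top e\|\le d_1$.

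Next apply Lemma 1(2) with $\ell=\ell_1+\delta$. This is allowed because $\ell I-\Lambda_1\succeq d_1I\succ ee^\top$. We obtain $\Phi\succeq I-e^\top e/d_1\succ\Lambda_2/t_2$. Then (S2) gives $[a\ \ b]^\top[a\ \ b]\preceq\mathrm{diag}(\Gamma_2,t_2\Phi)$, or equivalently
$$a\Gamma_2^{-1}a^\top+t_2^{-1}b\Phi^{-1}b^\top\preceq I.$$
Combining this with $\Gamma_1+b\Phi^{-1}b^\top\succeq(\ell_1+\delta)I$ and $\ell_1-t_2=g_1$ proves the first part of (S5). The remaining inequalities are mirror images.

*Step 2: reduction of the Hessian.* Parametrize nearby projections by the ranges of $\begin{bmatrix}X\\I\end{bmatrix}$ and $\begin{bmatrix}Y\\I\end{bmatrix}$. Then
$$R'-R=\begin{bmatrix}XX^\top&X\\X^\top&-X^\top X\end{bmatrix}+O(\|X\|^3),$$
and similarly for $T'-T$. By (S1), the second-order term of $f$ is
$$\mathcal H=\langle X,\Gamma_1X-X\Lambda_1\rangle+\langle Y,\Gamma_2Y-Y\Lambda_2\rangle-2\langle Xc,bY^\top\rangle-2\langle Xe,aY\rangle.$$
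Since $(\omega_1/t_1)(\omega_2/t_2)=1$, $cc^\top\preceq\Lambda_1$ and $b^\top b\preceq\Lambda_2$,
$$2\langle Xc,bY^\top\rangle\le\frac{\omega_1}{t_1}\langle X,X\Lambda_1\rangle+\frac{\omega_2}{t_2}\langle Y,Y\Lambda_2\rangle.$$
Now bound $\Lambda_1$ and $\Lambda_2$ by (S4). With $\nu_1=g_1/d_2$ and $\nu_2=g_2/d_1$, this yields
$$\mathcal H\ge\langle X,(\Gamma_1-g_1I)X\rangle+\nu_1\|Xe\|_F^2+\langle Y,(\Gamma_2-g_2I)Y\rangle+\nu_2\|Ye^\top\|_F^2-2\langle Xe,aY\rangle.$$

Choose the bases so that $e$ is rectangular diagonal. The right side then splits over the columns of $X$ and $Y$. By (S5), a column that meets no nonzero entry of $e$ contributes a positive definite form. Consider two columns $\xi x$ and $\eta y$, with $x,y$ unit vectors, that are coupled by an entry $\sigma>0$ of $e$. They contribute
$$(\mu_1+\nu_1\sigma^2)\xi^2+(\mu_2+\nu_2\sigma^2)\eta^2-2\sigma(x^\top ay)\,\xi\eta,$$
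where $\mu_1=x^\top\Gamma_1x-g_1>0$ and $\mu_2=y^\top\Gamma_2y-g_2>0$. By Cauchy–Schwarz,
$$(\mu_1+\nu_1\sigma^2)(\mu_2+\nu_2\sigma^2)\ge\sigma^2\left(\sqrt{\nu_2\mu_1}+\sqrt{\nu_1\mu_2}\right)^2.$$
With $z=(x^\top ay)^2$, it is thus enough to prove
$$z-\nu_2\mu_1-\nu_1\mu_2<2\sqrt{\nu_1\nu_2\mu_1\mu_2}.\tag{S7}$$

*Step 3: proof of (S7).* Put $h=1/d_1+1/d_2$. By (S3), $h=g_1/(t_1d_1)=g_2/(t_2d_2)$, and so $\nu_1\nu_2=t_1t_2h^2$. Cauchy–Schwarz and (S5) give
$$t_2z\le\mu_1(\mu_2+g_2),\qquad t_1z\le\mu_2(\mu_1+g_1).$$
Divide these by $d_1$ and $d_2$ respectively and add. By (S3), the left side of (S7) is at most $h\mu_1\mu_2$.

From (S2) we also have $z\le\mu_1+g_1$ and $z\le\mu_2+g_2$. Average these with weights $t_2/d_1\le\nu_2$ and $t_1/d_2\le\nu_1$. This shows that the left side of (S7) is at most $t_2g_1/d_1+t_1g_2/d_2=2t_1t_2h$.

The geometric mean of the two upper bounds is $\sqrt{2\nu_1\nu_2\mu_1\mu_2}$, which proves (S7). $\square$

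**Proof of Lemma 3.** A global minimizer $(R,T)$ is a fixed pair. For unit vectors $x$ in the range of $R$ and $y$ in the range of $T$, put
$$s_1=x^\top\Lambda_1x,\qquad s_2=y^\top\Lambda_2y,\qquad z=(x^\top ey)^2,\qquad u_i=t_i-s_i\in(0,t_i].$$

*Step 1: an exchange inequality.* Let $R'=R-xx^\top$ and $T'=T-yy^\top$. By (S1), $f(R',T')=f(R,T)-s_1-s_2-z$. The kernel of $R'$ has dimension $r+1$, so it contains a unit vector $x'$ with $x'^\top S_1x'\le t_1$. Likewise the kernel of $T'$ contains a unit vector $y'$ with $y'^\top S_2y'\le t_2$. Enlarging the two projections cannot decrease $\|R'KT'\|_F$. Hence
$$f(R'+x'x'^\top,\ T'+y'y'^\top)\le f(R',T')+t_1+t_2.$$
The optimality of $(R,T)$ now gives
$$z\le u_1+u_2\qquad\text{for all }x,y.\tag{S8}$$
In particular, $\Lambda_1+ee^\top\preceq(t_1+t_2)I\prec\ell_1I$.

*Step 2: comparison of the two deficits.* Let $\varepsilon_i=\max\{0,\ g_i-\lambda_{\min}(\Gamma_i)\}$. We show that $\varepsilon_1>0$ implies $\varepsilon_1<\varepsilon_2$. Together with its mirror image, this forces $\varepsilon_1=\varepsilon_2=0$, which is the lemma.

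Assume $\varepsilon_1>0$ and apply Lemma 1(2) with $\ell=\ell_1$. We have
$$\|b\Phi^{-1}b^\top\|\le\max_y\frac{s_2}{y^\top\Phi y},\qquad y^\top\Phi y=1-\max_x\frac{z}{d_1+u_1}.$$
Thus there are $x,y$ with
$$\varepsilon_1\le\frac{s_2}{1-z/(d_1+u_1)}-t_2.$$
Put $w=z-u_2$. By (S8), $w\le u_1\le t_1$. Also $d_1+w-z=\omega_1+s_2>0$. Replacing $u_1$ by $w$ can therefore only increase the last bound, and we get
$$0<\varepsilon_1\le\frac{s_2w-\omega_1u_2}{\omega_1+s_2}.\tag{S9}$$
In particular, $w>0$.

We claim that $(\omega_2-\varepsilon_2)w\le t_1u_2$. This is trivial if $\varepsilon_2\ge\omega_2$. Otherwise it follows from Lemma 1(1) with $t=t_2$ and $\gamma=\omega_2-\varepsilon_2$, because $z\le\|ey\|^2$. Multiply the claim by $\omega_1/t_1$ and use $\omega_1\omega_2=t_1t_2$ and $w\le t_1$. The result is $\omega_1u_2\ge t_2w-\omega_1\varepsilon_2$. Substituting into (S9),
$$\varepsilon_1\le\frac{\omega_1\varepsilon_2-u_2w}{\omega_1+s_2}<\varepsilon_2.\qquad\square$$

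**Proof of Lemma 4.** For $\theta\in[0,1]$, the instance $(\sqrt\theta K,S_1,S_2)$ has margin $\delta$, and its objective $f_\theta$ is affine in $\theta$. Let $\mathcal Z$ be the set of triples $(\theta,R,T)$ for which $(R,T)$ is regular at $\theta$. It is defined by closed conditions, so it is compact.

Consider a point of $\mathcal Z$. Its Hessian is nondegenerate by Lemma 2. The implicit function theorem gives a neighborhood that contains exactly one critical point of $f_{\theta'}$ for each $\theta'$ near $\theta$, and this point depends continuously on $\theta'$. At the original point we have the strict inequalities $\Gamma_i\succ g_iI$ and $\Lambda_i\prec t_iI$, where $t_i<g_i$. They persist nearby, so the nearby critical points are regular pairs.

By compactness, the number of regular pairs is finite and locally constant in $\theta$. At $\theta=0$ it equals one, since $S_1$ and $S_2$ have gaps. Hence it equals one at $\theta=1$. By Lemma 3, the regular pair is the global minimizer.

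Finally, the instance $(K,\ S_1+\frac\delta2R^*,\ S_2+\frac\delta2T^*)$ has margin $\delta/2$, and $(R^*,T^*)$ is regular for it. So $(R^*,T^*)$ also minimizes its objective. This gives (S6), because $\langle R^*,R^*-R\rangle=\frac12\|R-R^*\|_F^2$, and likewise for $T$. $\square$

**Proof of Lemma 5.** We show that $(R,T)$ is the exact minimizer of a nearby instance. The constants $C$ depend only on $\ell_i,t_i,\delta$, and $\kappa$ is taken small in terms of them.

*Step 1: bounds near the optimum.* The updates do not increase $f$. By (S6), the norms $\|R-R^*\|$, $\|T-T^*\|$ and $\|T^--T^*\|$ are at most $\zeta=2\sqrt{\kappa/\delta}$. Lemma 2 gives $\|KT^*\|^2\le d_1$. We have
$$G_1(T)=(S_1-KK^\top)+K(I-T)K^\top,\qquad I-T\succeq(1-\zeta)(I-T^*)-\zeta T^*,$$
and therefore $G_1(T)\succeq(1-\zeta)G_1(T^*)-\zeta d_1I$. The same bound holds for $G_1(T^-)$, and its mirror image holds for $G_2(R)$. For small $\kappa$, (S5) now gives
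$$\lambda_r(G_1(T^-))\ge g_1,\qquad\lambda_r(G_1(T))\ge g_1,\qquad\lambda_r(G_2(R))\ge g_2.\tag{S10}$$
Next, $\|RK(I-T^-)\|^2\le\|RG_1(T^-)R\|\le t_1-\delta$ and $\|RKT^*\|^2\le d_1$. The matrix $I-T^-+T^*$ is within $\zeta\le1/2$ of $I$. It follows that $\|RK\|\le C$.

*Step 2: the residual.* Let $\Delta=f(R,T^-)-f(R,T)$, and let $W$ be the matrix absolute value of $G_2(R)-\frac12(t_2+g_2)I$. By (S10), $W\succeq\frac12\omega_2I$ and $G_2(R)-\frac12(t_2+g_2)I=W(I-2T)$. Since $W$ commutes with $T$ and $\mathrm{tr}\,T^-=\mathrm{tr}\,T$,
$$\Delta=\langle G_2(R),T^--T\rangle=\mathrm{tr}\{W(T^--T)^2\}.$$
Also $K^\top K\preceq S_2=G_2(R)+K^\top RK\preceq CW$. Hence $\|K(T^--T)\|_F^2\le C\Delta$. Because $R$ commutes with $G_1(T^-)$, the residual
$$Z:=(I-R)G_1(T)R=(I-R)K(T^--T)K^\top R$$
satisfies $\|Z\|_F^2\le C\Delta\le C\kappa$.

*Step 3: the nearby instance.* Let $\eta=\delta/4$ and
$$\Theta=\eta^{-1}(\eta R-Z)(\eta R-Z)^\top=\eta R-Z-Z^\top+\eta^{-1}ZZ^\top\succeq0.$$
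For small $\kappa$ we have $\|\Theta\|=\eta+\|Z\|^2/\eta\le\delta/2$. Thus $(K,S_1+\Theta,S_2)$ is an instance with margin $\delta/2$. The projection $R$ commutes with $G_1(T)+\Theta$. On the range of $R$, the eigenvalues of this matrix are at most
$$t_1-\delta+2\zeta\|RK\|^2+\eta<g_1.$$
Together with (S10), this shows that $(R,T)$ is a regular pair of the new instance. By Lemma 4 it minimizes $f(R,T)+\langle\Theta,R\rangle$. Therefore
$$\mathcal E(R,T)\le\langle\Theta,R^*-R\rangle\le\langle\Theta,I-R\rangle=\|Z\|_F^2/\eta\le C\Delta.$$
Since $\Delta\le\mathcal E(R^-,T^-)-\mathcal E(R,T)$, the lemma follows once $\kappa\le1/(1+C)$. $\square$

**Proof of Lemma 6.** We use two published results.

- *Maximum cut* (Berman and Karpinski, 1999). For some $\kappa_1>0$, it is NP-hard to estimate within $\kappa_1n$ the maximum cut of an $n$-vertex graph of maximum degree three.
- *Property (T) of $SL_3(\mathbb Z)$* (Bekka, de la Harpe and Valette, 2008, Section 4.2). Let $\gamma_1,\dots,\gamma_6$ be the elementary matrices $I+E_{ij}$, $i\ne j$. There is an absolute constant $C$ such that, in every orthogonal representation $\pi$, every vector $\xi$ lies within $C\max_j\|\pi(\gamma_j)\xi-\xi\|$ of the invariant subspace.

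Let $W$ be the adjacency matrix of a graph as above, with $n$ large. Put
$$\mathrm{val}=\max_{s\in[-1,1]^n}(-s^\top Ws).$$
The function is affine in each coordinate, so the maximum is attained at a sign vector. Thus val is four times the maximum cut minus twice the number of edges. Constants $C$ in this proof are absolute.

*Step 1: seven matrices that force diagonal form.* Choose a prime $p\in[n,2n]$, and let $k=p^2+p+1$ and $n'=nk$. The group $SL_3(\mathbb Z)$ acts doubly transitively on the $k$ points of the projective plane over $\mathbb F_p$. Let $\pi_j$ be the permutation matrix of $\gamma_j$, and set $U_j=I_n\otimes\pi_j$ for $j\le6$.

Take $n$ rows of the Sylvester–Hadamard matrix whose order lies in $(k/2,k]$, and pad them with ones. This gives $h_1,\dots,h_n\in\{\pm1\}^k$, any two of which differ in at least $k/4$ places. Set $U_7=\bigoplus_i\mathrm{diag}(h_i)$. We claim that for every orthogonal $n'\times n'$ matrix $O$ there is $s\in[-1,1]^n$ with
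$$\|O-\mathrm{diag}(s)\otimes I_k\|_F\le C\max_{j\le7}\|U_jOU_j^\top-O\|_F+C\sqrt n.\tag{S11}$$

To prove this, average $O$ under conjugation by the finite group generated by $U_1,\dots,U_6$. By double transitivity, the average has the form
$$\bar O=B\otimes(I_k-\Pi)+B'\otimes\Pi,\qquad\Pi=\mathbf 1\mathbf 1^\top/k,\qquad\|B\|,\|B'\|\le1.$$
Property (T) bounds $\|O-\bar O\|_F$ by the first term on the right of (S11). Moreover $\|\bar O-B\otimes I_k\|_F=\|B'-B\|_F\le2\sqrt n$. Let $s$ be the diagonal of $B$. The separation of the vectors $h_i$ gives
$$\|U_7(B\otimes I_k)U_7-B\otimes I_k\|_F^2\ge k\sum_{i\ne j}B_{ij}^2=\|(B-\mathrm{diag}(s))\otimes I_k\|_F^2.$$
The triangle inequality now yields (S11).

*Step 2: a quadratic form in six orthogonal matrices.* Put $U_8=I$ and $r=6n'$, and let $\gamma\in(0,1)$ be a small rational number. Define an $r\times r$ matrix $\Omega$ with blocks $\Omega_{ij}$, $0\le i,j\le5$, as follows.

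- For $j\ge1$, set $\Omega_{0j}=\Omega_{j0}=I$.
- Set $\Omega_{12}=-\gamma\,W\otimes I_k$ and $\Omega_{21}=W\otimes I_k$.
- Assign $U_1,\dots,U_8$ to eight of the nine other pairs $i<j$. For a pair assigned $U$, set $\Omega_{ij}=U$ and $\Omega_{ji}=U^\top$.

All remaining blocks are zero, so $\|\Omega\|\le C$. For orthogonal $O_0,\dots,O_5$, let
$$F=\sum_{i<j}\langle O_i,\ \Omega_{ij}O_j^\top\Omega_{ji}\rangle.$$
Taking every $O_i$ equal to $\mathrm{diag}(s)\otimes I_k$, for an optimal sign vector $s$, gives $F=13n'+\gamma k\,\mathrm{val}$.

In general, thirteen of the terms of $F$ have the form $n'-\frac12\|O_i-UO_j^\top U^\top\|_F^2$. Let $\xi^2n'$ be the sum of these thirteen squared norms, and put $O=O_0^\top$. The pairs $(0,j)$ show that each $O_j$ with $j\ge1$ is within $\xi\sqrt{n'}$ of $O$. The pair assigned $U_8$ then gives $\|O-O^\top\|_F\le3\xi\sqrt{n'}$. The other seven pairs give $\|U_jOU_j^\top-O\|_F\le6\xi\sqrt{n'}$. By (S11), $O_1$ and $O_2^\top$ are within $C(\xi+k^{-1/2})\sqrt{n'}$ of a common matrix $\mathrm{diag}(s)\otimes I_k$. Consequently
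$$F\le13n'-\tfrac12\xi^2n'+\gamma k\,\mathrm{val}+C\gamma(\xi+k^{-1/2})n'.$$
Maximizing over $\xi$, we conclude that
$$0\le\max F-13n'-\gamma k\,\mathrm{val}\le C(\gamma^2+\gamma k^{-1/2})\,n'.$$
Fix $\gamma$ small compared with $\kappa_1$. It is then NP-hard to estimate $\max F$ within $\kappa_2r$, for an absolute constant $\kappa_2>0$.

*Step 3: a single orthogonal matrix.* Let $D=\bigoplus_{i=0}^5(i-\frac52)I_{n'}$ and $H=\zeta(D\Omega-\Omega D)$, where $\zeta>0$ is a small rational number. For an orthogonal $r\times r$ matrix $O$, put
$$E=D-ODO^\top,\qquad Y(O)=\tfrac12(\Omega O^\top+O\Omega^\top).$$
Then $\langle H,O\rangle=\zeta\langle\Omega,DO-OD\rangle=\zeta\langle Y(O),E\rangle$, and so
$$\Psi(O)=\tfrac12\|E-\zeta Y(O)\|_F^2-\tfrac12\zeta^2\|Y(O)\|_F^2.\tag{S12}$$
If $O=\bigoplus_iO_i$ is block diagonal, then $\|Y(O)\|_F^2=\frac12\|\Omega\|_F^2+F$. We claim that
$$\left|\min\Psi+\tfrac12\zeta^2\left(\tfrac12\|\Omega\|_F^2+\max F\right)\right|\le C\zeta^3r.\tag{S13}$$

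A minimizer $O$ has $\Psi(O)\le\Psi(I)=0$. By (S12), $\|DO-OD\|_F=\|E\|_F\le C\zeta\sqrt r$. Distinct diagonal entries of $D$ differ by at least one, so the off-diagonal blocks of $O$ have total Frobenius norm at most $\|E\|_F$. The singular values $\sigma_j\le1$ of the block diagonal part of $O$ satisfy
$$\sum_j(1-\sigma_j)^2\le\sum_j(1-\sigma_j^2)\le\|E\|_F^2.$$
Replacing each diagonal block by its orthogonal polar factor gives a block diagonal orthogonal $O'$ with $\|O-O'\|_F\le2\|E\|_F$. Hence $\|Y(O)\|_F^2\le\|Y(O')\|_F^2+C\zeta r$, and (S12) gives the lower bound on $\min\Psi$ in (S13).

For the upper bound, let $O'$ be a block diagonal maximizer of $F$. The matrix $Y(O')$ is symmetric with zero diagonal blocks. The blocks $Y(O')_{ij}/(i-j)$ therefore define an antisymmetric matrix $\Theta$ with $\|\Theta\|\le C$ and $D\Theta-\Theta D=Y(O')$. For $O=\exp(\zeta\Theta)O'$ we have
$$\|E-\zeta Y(O')\|\le C\zeta^2,\qquad\|Y(O)-Y(O')\|\le C\zeta.$$
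Substituting into (S12) completes the proof of (S13). Fixing $\zeta$ small enough gives $\|H\|\le1$ and proves the lemma. $\square$

## S2 Proofs of the Results in the Main Paper

### Proof of Proposition 1

Let $L$ have rank at most $r$. Choose $M$ and $N$ whose ranges contain the column space of $L_{1\bullet}$ and the row space of $L_{\bullet1}$. The observed blocks of $L$ then have the form
$$L_{11}=MaN^\top,\qquad L_{12}=Mh,\qquad L_{21}=h'N^\top.$$
Among triples of this form, the unique one closest to the data has $a=M^\top A_{11}N$, $h=M^\top A_{12}$ and $h'=A_{21}N$. Its squared distance from the data is
$$\|RA_{12}\|_F^2+\|A_{21}T\|_F^2+\|K-(I-R)K(I-T)\|_F^2=f(R,T).$$
This proves $\tau_r^2\ge\min f$.

Conversely, if $a$ is invertible, such a triple has exactly one completion of rank $r$, namely $L_{22}=h'a^{-1}h$. Taking $X=L_{22}$ proves the second assertion. Invertible matrices are dense, so also $\tau_r^2\le\min f$.

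Finally, let $X$ be any minimizer in (3), and let $L$ be a best rank-$r$ approximation of $A(X)$. Equality must hold in the first argument. So $X=L_{22}$, the pair associated with $L$ minimizes $f$, and the observed blocks of $L$ form the closest triple. This proves the uniqueness assertion. $\square$

### Proof of Theorem 1

The quantity $\rho(\alpha-\delta,\beta+\delta)$ increases continuously to infinity as $\delta$ increases to $\frac12\min_i(\alpha_i-\beta_i)$. Hence there is $\delta>0$ for which
$$\ell_i=\alpha_i-\delta,\qquad t_i=\beta_i+\delta\tag{S14}$$
are critical numbers. The data have margin $\delta$, so Lemma 4 gives uniqueness. A fixed pair satisfying (7) is regular, because $g_1<\alpha_1-\beta_2$ and $g_2<\alpha_2-\beta_1$. It is therefore the minimizer.

For the converse, take any smaller $\delta'>0$, and set $t_i=\beta_i+\delta'$ and $\ell_1=\alpha_1-\delta'$. Lower $\ell_2$ from $\alpha_2-\delta'$ until (S3) holds. The data have margin $\delta'$ for these critical numbers. By Lemma 3, the minimizer has $\lambda_r(G_1)\ge\alpha_1-\beta_2-2\delta'$. Letting $\delta'\to0$ gives the first inequality in (7), and the second is its mirror image. $\square$

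### Proof of Theorem 2

Use the critical numbers (S14) and the constant $\kappa$ of Lemma 5. That lemma applies to every objective $f_\theta$ from the proof of Lemma 4. Let $(R_j,T_j)$ be the pair after iteration $j$, let $\theta_0=0$, and put
$$\mathcal E_j=f_{\theta_j}(R_j,T_j)-\min f_{\theta_j}.$$
Suppose that $J\ge2rd_1/\kappa^2$. We show by induction that $\mathcal E_j\le\kappa-\kappa^2$. The initialization gives $\mathcal E_0=0$.

Let $(R^*,T^*)$ minimize $f_{\theta_j}$. Let $R^\circ$ project onto the intersection of the ranges of $R^*$ and $R_{j-1}$, and define $T^\circ$ in the same way. The projections $R^*-R^\circ$ and $T^*-T^\circ$ have rank at most $r$. By Lemma 2, $\|KT^*\|^2\le\|T^*S_2T^*\|\le d_1$. Hence
$$\|R^*KT^*\|_F^2-\|R_{j-1}KT_{j-1}\|_F^2\le\|R^*KT^*\|_F^2-\|R^\circ KT^\circ\|_F^2\le2rd_1.$$
Since $0\le\theta_j-\theta_{j-1}\le1/J$, it follows that
$$f_{\theta_j}(R_{j-1},T_{j-1})-f_{\theta_j}(R^*,T^*)\le\mathcal E_{j-1}+2rd_1/J\le\kappa.$$
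Lemma 5 gives $\mathcal E_j\le(1-\kappa)\kappa$, which completes the induction.

The values $f_{\theta_j}(R_j,T_j)$ are nonincreasing in $j$, and the initial value is at most $2\tau_r^2$ by (6). Thus $\mathcal E_J\le\tau_r^2$. From iteration $J$ onward $\theta_j=1$, and Lemma 5 gives $\mathcal E_{J+k}\le(1-\kappa)^k\tau_r^2$. The iterates do not change when the data are rescaled, so the constants may be taken to depend only on ratios. $\square$

### Proof of Theorem 3

*Step 1: choice of parameters.* We choose rational numbers $\ell_i>\alpha_i$ and $0<t_i<\beta_i$ such that, with $d_i=\ell_i-t_i$,
$$\frac{t_2}{d_1}<1,\qquad\frac{t_1}{d_2}<1,\qquad\rho':=\frac{t_2}{d_1}+\frac{t_1}{d_2}>1.$$
To do so, first lower the $\beta_i$ slightly. Then raise $\alpha_1$ and $\alpha_2$, which lowers the two fractions independently and continuously. These numbers are not critical, but $\omega_i=\ell_i-t_1-t_2$ is again positive. Constants below depend only on $\ell_i$ and $t_i$.

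*Step 2: a scalar function.* For $x\in[0,1]$, consider
$$\mathrm{diag}(\ell_2,t_2)-ww^\top,\qquad w=\left(\sqrt{t_1(1-x)},\ \sqrt{t_2x}\right)^\top.\tag{S15}$$
Its larger eigenvalue is at least $\ell_2-t_1>t_2$, and its smaller eigenvalue $\nu(x)$ is at most $t_2$. With $y=1-x$,
$$\nu(x)=\tfrac12\left\{\ell_2+(t_2-t_1)y-\sqrt{Q(y)}\right\},\qquad Q(y)=\{\ell_2+(t_2-t_1)y\}^2-4t_2(\ell_2-t_1)y\ge\omega_2^2.$$
Put $\chi(x)=t_1+d_1x+\nu(x)$. Differentiation gives
$$\chi''(x)=\frac{2t_1t_2(\ell_2-t_1)d_2}{Q(y)^{3/2}}>0,\qquad\chi'(0)=\frac{d_1d_2}{\omega_2}(1-\rho')<0,\qquad\chi'(1)=d_1-\frac{t_2(\ell_2-t_1)}{\ell_2}>0.$$
So $\chi$ is smooth and strongly convex, and its minimizer $x_0$ lies in the open interval $(0,1)$. This is where $\rho>1$ is used. Put $\chi_2=\chi''(x_0)$ and $\gamma=\{2\chi_2\sqrt{x_0-x_0^2}\}^{-1}$.

*Step 3: the instance.* Let $D$ and $H$ be as in Lemma 6. For a small rational constant $\varepsilon>0$, define the $2r\times2r$ matrices
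$$K=\begin{bmatrix}0&\sqrt{t_2}\,I\\\sqrt{t_1}\,I&0\end{bmatrix},\qquad S_2=\begin{bmatrix}\ell_2I&0\\0&t_2I\end{bmatrix},$$
$$S_1=\begin{bmatrix}\ell_1I&0\\0&t_1I\end{bmatrix}+3\varepsilon I-\begin{bmatrix}\varepsilon D&\varepsilon^2\gamma H\\\varepsilon^2\gamma H^\top&-\varepsilon D\end{bmatrix}.$$
For small $\varepsilon$ we have $0\preceq S_1-\mathrm{diag}(\ell_1I,t_1I)\preceq6\varepsilon I$. Also $KK^\top=\mathrm{diag}(t_2I,t_1I)\preceq S_1$ and $K^\top K=\mathrm{diag}(t_1I,t_2I)\preceq S_2$. The data
$$A_{11}=K,\qquad A_{12}=(S_1-KK^\top)^{1/2},\qquad A_{21}=(S_2-K^\top K)^{1/2}$$
realize this instance. For small $\varepsilon$, they satisfy the four inequalities defining $\mathcal G_r(\alpha,\beta)$ with constant slack.

*Step 4: its optimal value.* By the CS decomposition, the projections of rank $r$ on $\mathbb R^{2r}$ are exactly the matrices
$$R=\begin{bmatrix}\Xi&(\Xi-\Xi^2)^{1/2}O\\O^\top(\Xi-\Xi^2)^{1/2}&O^\top(I-\Xi)O\end{bmatrix},\qquad0\preceq\Xi\preceq I,\quad O\text{ orthogonal}.$$
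Conjugate $G_2(R)$ by $\mathrm{diag}(O,I)$ and diagonalize $\Xi$. The result is the direct sum of the matrices (S15) over the eigenvalues $x$ of $\Xi$. The $r$ smallest eigenvalues of $G_2(R)$ therefore sum to $\mathrm{tr}\,\nu(\Xi)$. With $B=D+ODO^\top$, and using $\mathrm{tr}\,D=0$, we obtain
$$\min_Tf(R,T)=3\varepsilon r+\mathrm{tr}\,\chi(\Xi)-\varepsilon\langle B,\Xi\rangle-2\varepsilon^2\gamma\langle H,(\Xi-\Xi^2)^{1/2}O\rangle.\tag{S16}$$

Fix $O$ and minimize over $\Xi$, either with or without the last term of (S16). In both cases, comparison with $\Xi=x_0I$ and the strong convexity of $\chi$ show that a minimizer has $\|\Xi-x_0I\|_F\le C\varepsilon\sqrt r$. Since $x_0$ is an interior point,
$$\left|\sqrt{x-x^2}-\sqrt{x_0-x_0^2}\right|\le C|x-x_0|\qquad\text{on }[0,1].$$
For such $\Xi$, the last term of (S16) thus equals $-\varepsilon^2\langle H,O\rangle/\chi_2+O(\varepsilon^3r)$.

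To treat the other terms, let $(x_i,\xi_i)$ and $(b_j,\eta_j)$ be orthonormal eigenpairs of $\Xi$ and $B$. Then
$$\mathrm{tr}\,\chi(\Xi)-\varepsilon\langle B,\Xi\rangle=\sum_{i,j}(\xi_i^\top\eta_j)^2\{\chi(x_i)-\varepsilon b_jx_i\}\ge\sum_j\min_{x\in[0,1]}\{\chi(x)-\varepsilon b_jx\},$$
with equality for a suitable $\Xi$ commuting with $B$. We have $|b_j|\le5$ and $\sum_jb_j=0$. By Taylor expansion, the last sum is
$$r\chi(x_0)-\frac{\varepsilon^2}{2\chi_2}\|B\|_F^2+O(\varepsilon^3r).$$
Finally, $\|B\|_F^2=4\|D\|_F^2-\|D-ODO^\top\|_F^2$. All error terms are uniform in $O$, so minimizing over $O$ gives
$$\tau_r^2=\{3\varepsilon+\chi(x_0)\}\,r+\frac{\varepsilon^2}{\chi_2}\left\{\min_O\Psi(O)-2\|D\|_F^2\right\}+O(\varepsilon^3r).\tag{S17}$$

*Step 5: conclusion.* Fix $\varepsilon$ so small that the error term in (S17) is at most $\kappa_0\varepsilon^2r/(4\chi_2)$. Round the entries of the data to rationals within $r^{-2}$, which takes polynomial time. The value $\tau_r$ and the singular values are 1-Lipschitz in the Frobenius norm of the data, so they change by $O(1/r)$. For large $r$ the rounded data remain in $\mathcal G_r(\alpha,\beta)$.

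Since $\tau_r^2\le Cr$, an approximation of $\tau_r$ within a factor $1+\varepsilon_0$ determines $\tau_r^2$ up to $C\varepsilon_0r$. For a small enough constant $\varepsilon_0$, (S17) then determines $\min\Psi$ within $\kappa_0r$. This is NP-hard by Lemma 6. $\square$

### Proof of Corollary 1

Rescale so that $\sigma_r(A)uv=2$. Write $A=U\Sigma V^\top+E$, where $U$ and $V$ hold the leading $r$ singular vectors and $E=A_{-\max(r)}$. By (2), $\|E\|\le1$.

Since $A_{1\bullet}V=U_{11}\Sigma$, we have $\sigma_r(A_{1\bullet})\ge\sigma_r(A)u\ge2$. Also $\sigma_{r+1}(A_{1\bullet})\le\sigma_{r+1}(A)\le1$. The same bounds hold for $A_{\bullet1}$. The data therefore lie in $\mathcal G_r(\alpha,\beta)$ with $\alpha_i=4$ and $\beta_i=1$, for which $\rho=2/3$.

In (S14) we get $\delta=1/4$ and $g_i=5/2$. At the minimizer, (S5) gives $\Gamma_i\succeq\frac{11}4I$. Lemma 1(1) with $t=1$ and $\gamma=7/4$ then gives $\|A_{\bullet1}T\|^2=\|\Lambda_2+e^\top e\|\le11/7$. Likewise $\|RA_{1\bullet}\|^2\le11/7$. From $RU_{11}\Sigma=RA_{1\bullet}V$ we obtain $\|RU_{11}\|^2\le\frac{11}{28}u^2v^2\le0.4u^2$. This and its mirror image yield
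$$\sigma_{\min}^2(M^\top U_{11})\ge0.6u^2,\qquad\sigma_{\min}^2(N^\top V_{11})\ge0.6v^2.$$
Consequently $a=M^\top A_{11}N$ satisfies $\sigma_{\min}(a)\ge0.6\cdot2-1=0.2$. By Proposition 1 and Theorem 1, $\hat A_{22}(M,N)$ is the unique minimizer in (3).

For a $p_1\times p_2$ matrix $B$, write $\tilde B=\mathrm{diag}(M^\top,I)\,B\,\mathrm{diag}(N,I)$. Let $U_{21}$ and $V_{21}$ be the remaining rows of $U$ and $V$, and put
$$\mathcal X=[\,-U_{21}(M^\top U_{11})^{-1}\ \ I\,],\qquad\mathcal Y=[\,-V_{21}(N^\top V_{11})^{-1}\ \ I\,]^\top.$$
Then $\mathcal X\tilde A=\mathcal X\tilde E$ and $\tilde A\mathcal Y=\tilde E\mathcal Y$. Stacking $M^\top U_{11}$ on $U_{21}$ gives a contraction, so $\|\mathcal X\|\le1/\sigma_{\min}(M^\top U_{11})$. The same argument bounds $\|\mathcal Y\|$.

The matrix $\tilde A-\tilde A_{\bullet1}a^{-1}\tilde A_{1\bullet}$ equals $\mathrm{diag}(0,\ A_{22}-\hat A_{22}^{LS})$. Multiplying it by $\mathcal X$ on the left and $\mathcal Y$ on the right gives
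$$A_{22}-\hat A_{22}^{LS}=\mathcal X\left(\tilde E-\tilde E_{\bullet1}a^{-1}\tilde E_{1\bullet}\right)\mathcal Y.$$
Its Schatten-$q$ norm is at most $(1+5)\|E\|_q/(0.6uv)=10\|E\|_q/(uv)$. $\square$

### Proof of Corollary 2

An $m\times n$ standard Gaussian matrix has spectral norm greater than $\sqrt m+\sqrt n+x$ with probability at most $\exp(-x^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). With the stated probability, both $\|E_{1\bullet}\|$ and $\|E_{\bullet1}\|$ are therefore at most $s$. On this event, Weyl's inequality places the data in $\mathcal G_r(\alpha,\beta)$ with $\alpha_i=4s^2$ and $\beta_i=s^2$, for which $\rho=2/3$. $\square$
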